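# One Inverse Step from Two Identities: A Short Proof of the Bayes-Limit Inversion Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

With the Bayes-optimal denoiser, inverting one DDIM step means minimising an explicit potential $\Psi_t$. Verbii (2026, Thm. 1) states that $\Psi_t$ is strongly convex with modulus $e^{-h_t}$, where $h_t$ is the log-SNR gap, and that near a data manifold its Hessian has eigenvalues $1$ and $e^{-h_t}$. We derive the theorem from two exact identities. (i) Shifting the *observation* gives the gradient, the Hessian and the modulus in one classical formula. (ii) Integrating by parts along the *manifold* expresses the posterior covariance as the mean tangent projector plus remainders, which a crude moment bound controls. No Fermi coordinates, Laplace expansion or Gaussian limit law are needed. The eigenvalues are exact for flat data. We show that they cannot be exact on a compact manifold, and prove them there with a finite-noise error bound, for a $C^2$ manifold and a $C^1$ density.

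## 1 Introduction

A DDIM step (Song et al., 2021) is inverted by solving a fixed-point equation $x=G(x)$. The main theorem of Verbii (2026) describes this equation for the exact denoiser, and it has two halves. The *unconditional* half says that $x-G(x)$ is the gradient of a strongly convex function, whose Hessian is affine in the posterior covariance. The *geometric* half gives the spectrum of that Hessian near a data manifold.

Most of the work lies in the second half. The original proof inserts "Fermi values" of the posterior covariance, which come from a Laplace expansion whose remainder is not estimated there. The rigorous derivations known to us put coordinates on the manifold, approximate the posterior by a Gaussian, and compute its moments. This is more than the theorem requires. The covariance satisfies an exact equation in which the answer is already the leading term.

**Contributions.**

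1. **A short proof of both halves** (Thm. 1), from two identities (Props. 2 and 3) and one moment bound.
2. **The scope of the word "exactly"** (Prop. 4). The modulus is valid for every law and optimal for every bounded law, but not for the standard Gaussian. The stated spectrum holds literally for a flat manifold and never for a compact one.
3. **The Fermi values at every depth** (Prop. 5), obtained from the same equation by inverting one matrix.

## 2 Related Work

**Derivatives of a Gaussian mixture.** Verbii's Hessian formula combines Tweedie's identity with its second-order version (Hatsell and Nolte, 1971), and the proof points out the underlying log-partition function. Reading both identities off the posterior cumulant generating function is classical (Efron, 2011; Dytso et al., 2021). Liang et al. (2025, Lem. 6) had already shown that the exact DDIM update is a diffeomorphism.

**The posterior covariance near a manifold.** The closest result is Kharitenko et al. (2025, Thm. 1). For a $C^3$ manifold with a $C^3$ density, they show that the normalised covariance at noise level $s$ is within $O(s|\log s|^3)$ of the derivative of the nearest-point projection. Their tool is a non-asymptotic Laplace estimate. Porteous et al. (2026, App. C.2.1) use Laplace's method in the smooth case. The preprint *Manifold Fitting by Log-Density Ridges under Gaussian Noise* (2026, App. C) obtains posterior moments from a Gaussian limit in a rescaled graph chart.

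**What is borrowed, and what is added.** Prop. 2 is the classical cumulant identity written for $\Psi_t$, and we claim no new idea in it. Prop. 3 is Stein's (1981) integration by parts, carried out on a submanifold. Such Gaussian-weighted identities are standard in mean curvature flow (Huisken, 1990), where Colding and Minicozzi (2012) use them to compute moments of self-shrinkers. Rawal (2026, Lem. B.3) uses a posterior Stein identity in tangent coordinates, and Mackey et al. (2026) use Stokes' theorem with the same weighted mean curvature as ours. Our contribution is to apply the identity in ambient form to the posterior covariance, where it replaces the Laplace argument.

## 3 Preliminaries and Problem Setup

Let $x_0\sim p_0$ in $\mathbb R^D$ and $x_t=\sqrt{\bar\alpha_t}\,x_0+\sigma_t\varepsilon$. Here $\varepsilon\sim\mathcal N(0,I)$ is independent of $x_0$, the schedule $\bar\alpha_t\in(0,1)$ is strictly decreasing, and $\sigma_t=\sqrt{1-\bar\alpha_t}$. Write $p_t$ for the density of $x_t$, and set $\lambda_t=\log(\sqrt{\bar\alpha_t}/\sigma_t)$ and $h_t=\lambda_t-\lambda_{t+1}>0$. We fix one step and abbreviate
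$$
\sigma=\sigma_{t+1},\qquad s=\sigma/\sqrt{\bar\alpha_{t+1}},\qquad \mu=e^{-h_t},\qquad \rho=1-\mu .
$$
Verbii denotes $\rho$ by $\rho_g^\star$ and $s$ by $\tilde\sigma_{t+1}$.

**The posterior.** Fix $x$ and put $\xi=x/\sqrt{\bar\alpha_{t+1}}$. Let $Z$ have the law of $x_0$ given $x_{t+1}=x$, which is proportional to
$$
e^{-\|z-\xi\|^2/2s^2}\,p_0(dz). \tag{1}
$$
All expectations refer to this law. The total mass of (1) is $(2\pi\sigma^2)^{D/2}p_{t+1}(x)$, and the noise is $\varepsilon=(\xi-Z)/s$. The Bayes denoiser is $\varepsilon^\star(x)=\mathbb E\varepsilon$, with Jacobian $J^\star$. We write
$$
C_{t+1}(x)=\operatorname{Cov}\big(\sqrt{\bar\alpha_{t+1}}\,Z\big),\qquad \Sigma=C_{t+1}(x)/\sigma^2=\operatorname{Cov}(Z)/s^2 .
$$
The cross-covariance $\operatorname{Cov}(U,Z)=\mathbb E[U(Z-\mathbb EZ)^\top]$ is unchanged when a constant is added to $U$. To cover uniform flat data, we also allow $p_0$ to be Lebesgue measure on an affine subspace, for which (1) still has finite mass.

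**The inversion problem.** Put $A_t=\sqrt{\bar\alpha_{t+1}/\bar\alpha_t}$ and $B_t=\sigma-A_t\sigma_t$. The definition of $h_t$ gives $A_t\sigma_t=\mu\sigma$, so $B_t=\rho\sigma$. For a target $y$, the Picard map, residual and potential are
$$
G(x)=A_ty+B_t\varepsilon^\star(x),\qquad F(x)=x-G(x),\qquad
\Psi_t(x)=\tfrac12\|x-A_ty\|^2+B_t\sigma\log p_{t+1}(x).
$$

**The manifold.** The following is Verbii's Assumption 1 without its restriction on the noise level. It is in force only where stated.

**Assumption 1.** $\mathcal M\subset\mathbb R^D$ is a closed (compact, boundaryless) $C^2$ submanifold of dimension $0<d<D$ and reach $\tau$, and $p_0$ has a positive $C^1$ density $f$ on $\mathcal M$.

Let $P_z$ be the orthogonal projector onto $T_z\mathcal M$. It is $C^1$ in $z$, hence Lipschitz. We use three textbook facts, none of which concerns Gaussians or posteriors.

* *Divergence theorem* (Simon, 1983, §7). With $H$ the mean-curvature vector, which is continuous,
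$$
\int_{\mathcal M}(\nabla_{\mathcal M}g+gH)\,d\mathrm{vol}=0\qquad\text{for all } g\in C^1(\mathcal M). \tag{2}
$$
* *Reach inequality* (Federer, 1959, Thm. 4.18).
$$
\|(I-P_z)(z'-z)\|\le\|z'-z\|^2/2\tau\qquad\text{for all }z,z'\in\mathcal M. \tag{3}
$$
* *Volume growth.* By compactness, $p_0(B(z,u))$ lies between two positive constant multiples of $\min(u,1)^d$, for all $z\in\mathcal M$ and $u>0$.

Fix any $\vartheta\in(0,1)$. The *tube* is the set of $\xi$ with $r:=\operatorname{dist}(\xi,\mathcal M)\le\vartheta\tau$. There we write $\xi=m+n$, where $m$ is the nearest point of $\mathcal M$, and put $P=P_m$. Thus $Pn=0$ and $\|n\|=r$. The constant $K$, and those implicit in $O(\cdot)$, depend only on $(\mathcal M,f,\vartheta)$. Matrix norms are operator norms.

## 4 Proposed Method

### 4.1 The inversion theorem

**Theorem 1 (Potential, modulus and spectrum).**

**(a)** *For every data law, schedule and point,*
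$$
F=\nabla\Psi_t,\qquad
\nabla^2\Psi_t=I-B_tJ^\star=\mu I+\rho\,\frac{C_{t+1}}{\sigma^2}\succeq\mu I .
$$
*Thus Picard iteration is unit-step gradient descent on $\Psi_t$, and $\Psi_t$ is strongly convex with modulus $\mu=e^{-h_t}$. If $p_0$ has bounded support, no larger modulus is valid.*

**(b)** *Let $p_0$ be uniform on a $d$-plane with tangent projector $P$, where $0<d<D$. Then $\nabla^2\Psi_t=P+\mu(I-P)$ everywhere. The spectrum is $\{1\ (\times d),\ e^{-h_t}\ (\times(D-d))\}$, the condition number is $e^{h_t}$, and the least singular value is $e^{-h_t}$.*

**(c)** *Under Assumption 1, at every noise level and every point of the tube,*
$$
\big\|\nabla^2\Psi_t-P-\mu(I-P)\big\|\le K\rho\,(s+r).
$$
*The $d$ largest eigenvalues are within $K\rho(s+r)$ of $1$, and the other $D-d$ lie in $[\mu,\mu+K\rho s^2]$. For fixed $h_t$, the spectrum, condition number and least singular value therefore converge uniformly to the values in (b) as $s,r\to0$. (Proof: App. A.)*

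Verbii states (c) for a uniform density and without error terms. We show in §4.4 that neither term can be deleted.

### 4.2 Shifting the observation

**Proposition 2 (Shift identity).** *Let $W=(Z-\mathbb EZ)/s$. For all $x$ and $v$,*
$$
\Psi_t(x+\sigma v)=\Psi_t(x)+\sigma\langle F(x),v\rangle
+\sigma^2\Big(\frac\mu2\|v\|^2+\rho\log\mathbb E e^{\langle v,W\rangle}\Big). \tag{4}
$$

*Proof.* Replacing $x$ by $x+\sigma v$ changes the weight in (1) from $e^{-\|\varepsilon\|^2/2}$ to $e^{-\|\varepsilon+v\|^2/2}$. Since $\varepsilon=\varepsilon^\star(x)-W$,
$$
\log\frac{p_{t+1}(x+\sigma v)}{p_{t+1}(x)}
=-\tfrac12\|v\|^2-\langle v,\varepsilon^\star(x)\rangle+\log\mathbb Ee^{\langle v,W\rangle}.
$$
Multiply by $B_t\sigma=\rho\sigma^2$ and add the increment $\sigma\langle x-A_ty,v\rangle+\tfrac12\sigma^2\|v\|^2$ of the quadratic term. ∎

### 4.3 Integrating by parts along the manifold

**Proposition 3 (Covariance identity).** *Under Assumption 1, put $b=H+\nabla_{\mathcal M}\log f$. For all $\xi\in\mathbb R^D$ and $s>0$,*
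$$
s^{-2}\operatorname{Cov}\big(P_Z(Z-\xi),Z\big)=\mathbb EP_Z+\operatorname{Cov}\big(b(Z),Z\big). \tag{5}
$$

*Proof.* Let $q\propto f(z)\,e^{-\|z-\xi\|^2/2s^2}$ be the posterior density. For $v\in\mathbb R^D$, take $g(z)=q(z)\langle z-\mathbb EZ,v\rangle$. The product rule gives
$$
\nabla_{\mathcal M}g+gH=q(z)\Big[P_zv+\big(b(z)-s^{-2}P_z(z-\xi)\big)\langle z-\mathbb EZ,v\rangle\Big],
$$
and this integrates to zero by (2). ∎

If $P_Z$ and $b(Z)$ were constant, (5) would read $P\Sigma=P$. The proof of (c) only has to bound the effect of their variation, and for that it is enough to know that $Z$ stays within $O(s)$ of $m$ in moments. The shape of the posterior and the value of its normalising constant are never computed.

### 4.4 Which equalities are exact

**Proposition 4 (Scope of exactness).**

*(i) At every $x$, the multiplicity of $\mu$ as an eigenvalue of $\nabla^2\Psi_t$ equals the codimension of the affine hull of $\operatorname{supp}p_0$. Under Assumption 1 this is less than $D-d$.*

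*(ii) For $p_0=\mathcal N(0,I)$, the optimal modulus is $1-\rho\sigma^2>\mu$.*

*Proof.* (i) By Thm. 1(a), the eigenspace is $\ker\Sigma$, the set of $v$ for which $\langle v,Z\rangle$ is almost surely constant. The weight in (1) is positive, so these are the $v$ for which $\langle v,\cdot\rangle$ is constant on $\operatorname{supp}p_0$. If $\mathcal M$ lay in a $d$-plane, it would be a nonempty open and compact subset of that plane, which is impossible.

(ii) Here $p_{t+1}=\mathcal N(0,I)$, so $\nabla^2\Psi_t=(1-\rho\sigma^2)I$. ∎

For the uniform circle in $\mathbb R^2$, for example, $e^{-h_t}$ is never an eigenvalue, even at $r=0$. Verbii's numerics agree: App. B of that paper reports $0.99998$ and $0.67432$, against $1$ and $0.67430$. The dependence on $r$ is also real, and the original proof evaluates the spectrum only at $r=0$.

To describe that dependence, let $S_n$ be the shape operator at $m$ in the direction $n$, extended by zero on the normal space. Its tangential eigenvalues are $w_i=r\kappa_i$, where $\kappa_i$ are the principal curvatures in that direction.

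**Proposition 5 (The Fermi values).** *Under Assumption 1, for fixed $\xi$ in the tube,*
$$
\Sigma\longrightarrow(I-S_n)^{-1}P\qquad\text{as }s\to0 .
$$
*For fixed $h_t$, the eigenvalues of $\nabla^2\Psi_t$ therefore tend to $\mu+\rho/(1-w_i)$, $1\le i\le d$, and to $\mu$ with multiplicity $D-d$. If $\mathcal M$ is $C^3$, the error is $O(s)$ uniformly on the tube. (Proof: App. A.)*

## 5 Discussion and Conclusion

**What the proof saves.** A Laplace or rescaling proof first localises the posterior. It then writes the integrals in a chart, approximates the phase and the volume element, controls the remainder under the integral, and evaluates ratios of Gaussian moments. We keep only the localisation, in a form that needs no sharp constant. One product rule replaces the other steps. The argument needs no smoothness beyond Verbii's assumption, and for $C^3$ manifolds it recovers the covariance estimate of Kharitenko et al. (2025) with a $C^1$ density and no logarithm.

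**Limitations.** The unconditional half was already elementary, and (4) only condenses it. The substantive simplification is in the geometric half. We do not track how $K$ depends on the dimension, and we do not address Verbii's higher-order curvature corrections or the statements about trained networks.

## References

- T. H. Colding and W. P. Minicozzi II (2012). Generic mean curvature flow I; generic singularities. *Ann. of Math.* 175.
- A. Dytso, H. V. Poor and S. Shamai (2021). A general derivative identity for the conditional mean estimator in Gaussian noise and some applications. arXiv:2104.01883.
- B. Efron (2011). Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* 106.
- H. Federer (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93.
- C. Hatsell and L. Nolte (1971). Some geometric properties of the likelihood ratio. *IEEE Trans. Inform. Theory* 17.
- G. Huisken (1990). Asymptotic behavior for singularities of the mean curvature flow. *J. Differential Geom.* 31.
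- A. Kharitenko, Z. Shen, R. De Santi, N. He and F. Dörfler (2025). Landing with the score: Riemannian optimization through denoising. arXiv:2509.23357.
- J. Liang, Z. Huang and Y. Chen (2025). Low-dimensional adaptation of diffusion models: convergence in total variation. arXiv:2501.12982.
- W. Mackey, B. C. Rinderspacher, P. Franaszczuk and D. L. Boothe (2026). How to track your tangent space: the geometry of the linear representation hypothesis. arXiv:2611.34986.
- *Manifold Fitting by Log-Density Ridges under Gaussian Noise* (2026). arXiv:2612.35270.
- W. Porteous, A. Parulekar, S. Motsch, S. Shakkottai and M. G. Delgadino (2026). Diffusion-based posterior sampling: a Feynman–Kac analysis of bias and stability. arXiv:2605.06538.
- D. Rawal (2026). Rao-Blackwellized score matching on manifolds. arXiv:2605.25567.
- L. Simon (1983). *Lectures on Geometric Measure Theory.* Australian National University.
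- J. Song, C. Meng and S. Ermon (2021). Denoising diffusion implicit models. *ICLR.*
- C. Stein (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- G. Verbii (2026). One inverse step is a convex program: Bayes-limit calibration of diffusion inversion. arXiv:2608.23094.

## A Full Proofs

**Proof of Theorem 1(a).** The Gaussian weight in (1) makes $\mathbb Ee^{c\|W\|}$ finite for every $c$. Hence $\mathbb Ee^{\langle v,W\rangle}$ is an everywhere convergent power series in $v$. As $W$ is centred with covariance $\Sigma$, the series begins $1+\tfrac12v^\top\Sigma v$. So (4) shows that $\Psi_t$ is analytic, and its terms of degree one and two give
$$
\nabla\Psi_t=F,\qquad\nabla^2\Psi_t=\mu I+\rho\Sigma\succeq\mu I. \tag{6}
$$
By the definition of $F$, this also gives $G(x)=x-\nabla\Psi_t(x)$ and $\nabla^2\Psi_t=I-B_tJ^\star$. If $p_0$ has bounded support, then $W$ is bounded and the logarithm in (4) grows at most linearly in $\|v\|$. Letting $\|v\|\to\infty$ excludes every modulus above $\mu$. ∎

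**Proof of Theorem 1(b).** By Pythagoras, (1) is a Gaussian on the plane with covariance $s^2P$. So $\Sigma=P$, and $\mu I+\rho P=P+\mu(I-P)$. ∎

**Proof of Theorem 1(c).** *Step 1: localisation.* Since $n$ is normal at $m$, (3) gives $2|\langle n,z-m\rangle|\le\vartheta\|z-m\|^2$ for $z\in\mathcal M$. Hence
$$
(1-\vartheta)\|z-m\|^2\le\|z-\xi\|^2-r^2\le2\|z-m\|^2 .
$$
Let $\ell=\|Z-m\|$, and write $\mathbb E\ell^k$ as a ratio of integrals against (1), cancelling the factor $e^{-r^2/2s^2}$. Restrict the denominator to $B(m,s)$ and split the numerator into shells of width $s$. Volume growth gives $p_0(B(m,js))\le Kj^d\,p_0(B(m,s))$ for $j\ge1$, so
$$
\mathbb E\ell^k\le\sum_{j\ge1}(js)^k\,\frac{e^{-(1-\vartheta)(j-1)^2/2}\,p_0(B(m,js))}{e^{-1}\,p_0(B(m,s))}=O(s^k),\qquad 0\le k\le4. \tag{7}
$$
Since $\|Z-\mathbb EZ\|\le\ell+\mathbb E\ell$, it follows for $k\in\{0,1,2\}$ that
$$
\|\phi(z)\|\le L\|z-m\|^k\ \text{ on }\mathcal M\quad\Longrightarrow\quad\operatorname{Cov}(\phi(Z),Z)=O(Ls^{k+1}). \tag{8}
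$$

*Step 2: reading the identity.* Substitute $P_Z(Z-\xi)=(Z-m)-(I-P_Z)(Z-m)-P_Zn$ into (5):
$$
\Sigma=\mathbb EP_Z+\operatorname{Cov}(b(Z),Z)
+s^{-2}\operatorname{Cov}\big((I-P_Z)(Z-m),Z\big)
+s^{-2}\operatorname{Cov}(P_Zn,Z). \tag{9}
$$

* The first term is $P+O(s)$, by (7) and the Lipschitz continuity of $P_z$.
* The second is $O(s)$, by (8) with $k=0$, because $b$ is bounded.
* The third is $O(s)$, by (3) and (8) with $k=2$.
* The fourth is $O(r)$, by (8) with $k=1$, because $\|P_zn\|=\|(P_z-P)n\|\le Kr\|z-m\|$.

So $\Sigma=P+O(s+r)$, and (6) gives the stated norm bound. Weyl's inequality then locates the $d$ largest eigenvalues. For a unit normal $\nu$ at $m$, (3) and (7) give
$$
\nu^\top\Sigma\nu\le s^{-2}\,\mathbb E\langle\nu,Z-m\rangle^2\le\frac{\mathbb E\ell^4}{4\tau^2s^2}=O(s^2).
$$
By the min–max principle, the other $D-d$ eigenvalues lie in $[\mu,\mu+K\rho s^2]$. ∎

This completes the proof of Theorem 1.

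**Proof of Proposition 5.** Extend $n$ to the normal field $N(z)=(I-P_z)n$. Differentiating $P_zN(z)=0$ at $m$ along a tangent vector $v$ gives $(\partial_vP_z)n=-P\,\partial_vN=S_nv$. So the bounded function $R(z)=P_zn-S_n(z-m)$ vanishes at $m$ together with its differential. For each $\delta>0$ there is therefore an $L_\delta$, independent of $s$, with
$$
\|R(z)\|\le\delta\|z-m\|+L_\delta\|z-m\|^2\quad\text{on }\mathcal M .
$$
By the estimate used for (8), the fourth term of (9) equals $S_n\Sigma+O(\delta+L_\delta s)$. Hence
$$
(I-S_n)\Sigma=P+O(s+\delta+L_\delta s).
$$

For a $C^2$ curve $\gamma$ in $\mathcal M$ with $\gamma(0)=m$ and $\gamma'(0)=v$, we have $\langle S_nv,v\rangle=\langle n,\gamma''(0)\rangle$. By (3), this is at most $\vartheta\|v\|^2$ in absolute value. Since $S_n$ is symmetric, $\|(I-S_n)^{-1}\|\le(1-\vartheta)^{-1}$. Multiply by this inverse, let $s\to0$, and then let $\delta\to0$. The eigenvalues follow from (6).

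If $\mathcal M$ is $C^3$, then $P_z$ is $C^2$, and Taylor's theorem allows $\delta=0$ with $L_0$ uniform over the tube. The error is then $O(s)$. ∎
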